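\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cA}{{\mathcal A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}[1][Proof]{\par\noindent{\it #1}.\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{\bf Exponential tightness of Gaussian probabilities by reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Baldi's theorem that a tight family of Gaussian r.v.'s in a separable Banach space, once multiplied by $g_n^{-1/2}$, is uniformly exponentially tight at speed $g$. The proof reflects an i.i.d.\ sample through its mean and applies a union bound. We then derive directly the Large Deviation Principle for rescaled Gaussian sequences that converge in law.
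\end{abstract}

\section{Introduction}
Let $E$ be a real separable Banach space and $g$ a speed function, that is, a sequence of numbers $g_n>0$ tending to $+\infty$. A family $(X_\alpha)_{\alpha\in\cA}$ of $E$-valued r.v.'s is {\it tight} if for each $\varepsilon>0$ some compact set $K$ satisfies $\P(X_\alpha\notin K)\le\varepsilon$ for all $\alpha$. A sequence $(Y_n)_n$ is {\it exponentially tight} at speed $g$ if for each $R>0$ some compact set $K_R$ satisfies $\P(Y_n\notin K_R)\le\e^{-g_nR}$ for all $n$.

The main theorem of Baldi \cite[Theorem 2.3]{baldi} links the two notions. If the $X_\alpha$ are Gaussian, centered or not, and form a tight family, then the sequences $(g_n^{-1/2}X_\alpha)_n$ are exponentially tight at speed $g$, with compact sets that do not depend on $\alpha$. The purpose of this note is to give a simpler proof of this statement (Theorem \ref{main} below).

The proof in \cite{baldi} first establishes a uniform version of Fernique's theorem \cite{fernique}. It then invokes a theorem of de Acosta \cite{deacosta} to obtain a compact convex set whose Minkowski functional is uniformly exponentially integrable, and transfers this bound to sums of independent copies. For a single centered law, \cite{baldi2} instead applies Fernique's theorem in a compactly embedded Banach space of full measure.

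The shortest route known to us is the following standard one. Center the r.v.'s, pass to the closed absolutely convex hull of a compact set of large probability, and apply a Gaussian tail estimate to its Minkowski functional. The work then lies in the tail estimate. One needs the Gaussian isoperimetric inequality \cite{borell}, the inequality of Landau and Shepp \cite{ls}, or Fernique's inequality for two copies iterated along a geometric sequence of levels.

Our proof needs none of these. Reflect $k$ independent copies of a Gaussian r.v.\ through their empirical mean. The reflected points are again independent copies. If the mean is not the midpoint of two points of $K$, then one of the two samples has at least half of its points outside $K$, and this is exponentially unlikely. No recursion, moment bound or convex hull is involved, and the r.v.'s need not be centered first.

The use of an orthogonal transformation of independent copies is Fernique's idea. Writing a rescaled Gaussian r.v.\ as an empirical mean is classical and is also done in \cite{baldi}. The counting is that of the familiar ``median trick'' (see e.g.\ \cite{jvv}). What we add is the choice of one reflection acting on all $k$ copies at once. We have not found this argument in the literature.

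We also give a direct proof of the application made in \cite[Theorem 1.1]{baldi}.

\begin{theorem}\label{ldp}
Suppose that the $E$-valued Gaussian r.v.'s $X_n$ converge in law to $X$, and let $g$ be a speed function. Let $\cH$ be the Reproducing Kernel Hilbert Space of the law of $X-\E[X]$, and put $I(x)=\frac12\Vert x\Vert_\cH^2$ on $\cH$ and $I=+\infty$ elsewhere. Then $I$ has compact level sets and, for $F\subset E$ closed and $G\subset E$ open,
\begin{align}
\limsup_{n\to\infty}\frac1{g_n}\log\P(g_n^{-1/2}X_n\in F)&\le-\inf_FI\ ,\label{up}\\
\liminf_{n\to\infty}\frac1{g_n}\log\P(g_n^{-1/2}X_n\in G)&\ge-\inf_GI\ .\label{low}
\end{align}
\end{theorem}

For a fixed law this goes back to Donsker and Varadhan \cite{dv}. Large Deviations along weakly convergent sequences of laws were studied by Chevet \cite{chevet} in the Gaussian case and by Bolthausen \cite{bolthausen} for empirical means; see also \cite{bj}.

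The main theorem is proved in \S\ref{sec-et} and Theorem \ref{ldp} in \S\ref{sec-ld}. A refinement of the counting and an example concerning the converse are in \S\ref{sec-rem}.

\section{Exponential tightness of Gaussian r.v.'s}\label{sec-et}
We write $|\cdot|$ for the norm of $E$ and $E'$ for its dual. An $E$-valued r.v.\ $X$ is Gaussian if $\langle\theta,X\rangle$ is a real Gaussian r.v., possibly constant, for all $\theta\in E'$. In a separable Banach space the laws of the r.v.'s $\langle\theta,X\rangle$ determine the law of $X$. Hence a Gaussian law is determined by their means and variances. This is the only fact about Gaussian laws that the main theorem requires.

\begin{lem}\label{refl}
Let $Z_1,\dots,Z_k$ be i.i.d.\ Gaussian $E$-valued r.v.'s and let $\overline Z=\frac1k(Z_1+\dots+Z_k)$. If $K$ is compact and $\P(Z_1\notin K)\le\varepsilon\le1$, then
$$
\P\bigl(\overline Z\notin\tfrac12(K+K)\bigr)\le(4\varepsilon)^{k/2}\ .
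$$
\end{lem}
\begin{proof}
Put $Z_i^*=2\overline Z-Z_i$. For $\theta,\eta\in E'$ we have $\E[\langle\theta,Z_i^*\rangle]=\E[\langle\theta,Z_i\rangle]$ and
$$
\Cov\bigl(\langle\theta,Z_i^*\rangle,\langle\eta,Z_j^*\rangle\bigr)
=\Bigl(\frac4k-\frac2k-\frac2k+\delta_{ij}\Bigr)\Cov\bigl(\langle\theta,Z_1\rangle,\langle\eta,Z_1\rangle\bigr)\ .
$$
The fractions cancel, so the Gaussian r.v.'s $(Z_1^*,\dots,Z_k^*)$ and $(Z_1,\dots,Z_k)$ of $E^k$ have the same law.

Suppose that $\overline Z\notin\frac12(K+K)$. Since $\overline Z=\frac12(Z_i+Z_i^*)$, for each $i$ at least one of $Z_i,Z_i^*$ is outside $K$. So there is a set $J\subset\{1,\dots,k\}$ such that
$$
Z_i\notin K\ \mbox{ for all }i\in J\qquad\mbox{and}\qquad Z_i^*\notin K\ \mbox{ for all }i\notin J\ .
$$
For a given $J$, the first of these events has probability at most $\varepsilon^{|J|}$ and the second at most $\varepsilon^{k-|J|}$. Their intersection therefore has probability at most $\varepsilon^{k/2}$. Now sum over the $2^k$ sets $J$.
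\end{proof}

\begin{theorem}\label{main}
Let $(X_\alpha)_{\alpha\in\cA}$ be a tight family of Gaussian $E$-valued r.v.'s, $g$ a speed function and $R>0$. There is a compact set $K_R\subset E$ such that
$$
\P(g_n^{-1/2}X_\alpha\notin K_R)\le\e^{-g_nR}\qquad\mbox{for all }\alpha\in\cA\mbox{ and all }n\ .
$$
In particular, $(g_n^{-1/2}X_n)_n$ is exponentially tight at speed $g$ whenever $(X_n)_n$ is a tight Gaussian sequence.
\end{theorem}
\begin{proof}
Choose a compact set $K$ with $\P(X_\alpha\notin K)\le\frac1{16}\e^{-2R}$ for all $\alpha$. Put $c=1+1/\min_ng_n$ and
$$
K_R=\bigl\{ax+by:\ x,y\in\tfrac12(K+K),\ a^2+b^2\le c\bigr\}\ .
$$
This is a continuous image of a compact set, hence compact.

Fix $\alpha$ and $n$, and let $k=\lceil g_n\rceil$. The two numbers $a,b=\frac12g_n^{-1/2}(1\pm\sqrt{2k-1}\,)$ satisfy
$$
a+b=g_n^{-1/2}\ ,\qquad a^2+b^2=k/g_n\le c\ .
$$
Let $\overline Z$ and $\overline W$ be the empirical means of two independent samples, each made of $k$ independent copies of $X_\alpha$. Comparing means and variances, we see that $a\overline Z+b\overline W$ has the law of $g_n^{-1/2}X_\alpha$. It lies in $K_R$ if both $\overline Z$ and $\overline W$ lie in $\frac12(K+K)$. By Lemma \ref{refl},
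$$
\P(g_n^{-1/2}X_\alpha\notin K_R)\le2\bigl(\tfrac12\e^{-R}\bigr)^k\le\e^{-g_nR}\ .
$$
\end{proof}

This completes the proof of the main theorem. Uniform integrability, which is the starting point in \cite{baldi}, is now a consequence.

\begin{cor}\label{moments}
For a tight family $(X_\alpha)_{\alpha\in\cA}$ of Gaussian $E$-valued r.v.'s there is $\lambda>0$ such that $\sup_\alpha\E[\e^{\lambda|X_\alpha|^2}]<+\infty$.
\end{cor}
\begin{proof}
Take $g_n=n$ and $R=1$ in Theorem \ref{main}. As $K_1$ is bounded, there is $r>0$ such that $\P(|X_\alpha|^2>rn)\le\e^{-n}$ for all $\alpha$ and all $n\ge0$. Hence
$\E[\e^{|X_\alpha|^2/(2r)}]\le1+\sum_{n\ge0}\e^{(n+1)/2}\e^{-n}$.
\end{proof}

\section{Large Deviations}\label{sec-ld}
We now prove Theorem \ref{ldp}. Given Theorem \ref{main}, the classical method of Cram\'er applies (see \cite{dz}): Markov's inequality gives the upper bound and a change of probability gives the lower bound. We include the details, which use neither exposed points nor the result for a fixed law.

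We use two standard facts about a sequence converging in law in a Polish space \cite{billingsley}. It is tight, and it can be realized on one probability space so as to converge a.s. Thus we may assume $X_n\to X$ a.s. The limit $X$ is Gaussian, because limits in law of real Gaussian r.v.'s are Gaussian. By Corollary \ref{moments} the r.v.'s $|X_n-X|^2$ are uniformly integrable, so $\E[|X_n-X|^2]\to0$.

Put $Y_n=g_n^{-1/2}X_n$, $\widetilde X_n=X_n-\E[X_n]$ and $\widetilde X=X-\E[X]$. Then $Y_n\to0$ a.s.\ and, for all $\theta\in E'$,
\begin{gather}
Q_n\theta:=\E[\langle\theta,\widetilde X_n\rangle\widetilde X_n]\ \longrightarrow\ Q\theta:=\E[\langle\theta,\widetilde X\rangle\widetilde X]\qquad\mbox{in }E\ ,\label{cov}\\
\begin{aligned}
\Lambda_n(\theta)&:=\frac1{g_n}\log\E[\e^{g_n\langle\theta,Y_n\rangle}]
=g_n^{-1/2}\langle\theta,\E[X_n]\rangle+\tfrac12\langle\theta,Q_n\theta\rangle\\
&\longrightarrow\ \Lambda(\theta):=\tfrac12\langle\theta,Q\theta\rangle\ .
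\end{aligned}\label{lap}
\end{gather}
The coupling serves only to obtain these limits, and the pair $(X_n,X)$ need not be Gaussian.

Let $\mu$ be the law of $\widetilde X$ and $\overline E'_\mu$ the closure of $E'$ in $L^2(\mu)$, whose norm and scalar product we denote by $\Vert\cdot\Vert_2$ and $(\cdot,\cdot)_2$. By definition $\cH$ consists of the vectors
$$
h_\phi=\int_Ez\,\phi(z)\,d\mu(z)\ ,\qquad\phi\in\overline E'_\mu\ ,
$$
with $\Vert h_\phi\Vert_\cH=\Vert\phi\Vert_2$. Note that $\langle\theta,h_\phi\rangle=(\theta,\phi)_2$, $h_\theta=Q\theta$ and $\Lambda(\theta)=\frac12\Vert\theta\Vert_2^2$ for $\theta\in E'$. The next lemma is classical.

\begin{lem}\label{rate}
{\rm a)} If $x\in\cH$, there are $\theta_j\in E'$ with $Q\theta_j\to x$ in $E$ and $\Lambda(\theta_j)\to I(x)$.

{\rm b)} $I(x)=\sup_{\theta\in E'}(\langle\theta,x\rangle-\Lambda(\theta))$ for all $x\in E$.
\end{lem}
\begin{proof}
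a) Write $x=h_\phi$ and take $\theta_j\to\phi$ in $L^2(\mu)$. By the Cauchy--Schwarz inequality, $|Q\theta_j-x|\le\E[|\widetilde X|^2]^{1/2}\Vert\theta_j-\phi\Vert_2\to0$.

b) If $x=h_\phi$, then $\langle\theta,x\rangle-\Lambda(\theta)=\frac12\Vert\phi\Vert_2^2-\frac12\Vert\theta-\phi\Vert_2^2$, whose supremum is $I(x)$. It remains to show that $x\in\cH$ whenever the supremum $S$ is finite. Replacing $\theta$ by $t\theta$ and optimizing over $t\in\R$ gives $\langle\theta,x\rangle^2\le2S\Vert\theta\Vert_2^2$. By the Riesz representation theorem there is $\phi\in\overline E'_\mu$ with $\langle\theta,x\rangle=(\theta,\phi)_2$ for all $\theta\in E'$. Hence $x=h_\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ldp}]
{\it Upper bound.} We may assume $\inf_FI>0$. Let $0<R<\inf_FI$ and let $K_R$ be given by Theorem \ref{main}. By Lemma \ref{rate} b) the open sets
$$
U_\theta=\{x:\langle\theta,x\rangle>R+\Lambda(\theta)\}\ ,\qquad\theta\in E'\ ,
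$$
cover $F$, so finitely many of them cover $F\cap K_R$. By Markov's inequality and \eqref{lap},
$$
\P(Y_n\in U_\theta)\le\e^{-g_n(R+\Lambda(\theta)-\Lambda_n(\theta))}=\e^{-g_n(R+o(1))}\ .
$$
As also $\P(Y_n\notin K_R)\le\e^{-g_nR}$, the left-hand side of \eqref{up} is at most $-R$. Let $R\uparrow\inf_FI$.

{\it Lower bound.} By Lemma \ref{rate} a) it is enough to show that the left-hand side of \eqref{low} is at least $-\Lambda(\theta)$ whenever $Q\theta\in G$. Let $\P_n$ be the probability with density $D_n=\e^{g_n(\langle\theta,Y_n\rangle-\Lambda_n(\theta))}$ with respect to $\P$. The formula for the Gaussian Laplace transform gives
$$
\E[D_n\e^{\langle\eta,Y_n\rangle}]=\E[\e^{\langle\eta,Y_n+Q_n\theta\rangle}]\qquad\mbox{for all }\eta\in E'\ .
$$
So the law of $Y_n$ under $\P_n$ is that of $Y_n+Q_n\theta$ under $\P$, and $Y_n+Q_n\theta\to Q\theta$ a.s.\ by \eqref{cov}. For $\delta>0$ the set $V=\{x\in G:\langle\theta,x\rangle<2\Lambda(\theta)+\delta\}$ is an open neighborhood of $Q\theta$. Therefore
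$$
1-o(1)=\P_n(Y_n\in V)\le\e^{g_n(2\Lambda(\theta)+\delta-\Lambda_n(\theta))}\,\P(Y_n\in G)\ .
$$
Take logarithms, divide by $g_n$, and let $n\to\infty$ and then $\delta\to0$.

{\it Level sets.} They are closed by Lemma \ref{rate} b). Applying \eqref{low} to $G=E\setminus K_R$ shows that $I\ge R$ outside $K_R$, so they are compact.
\end{proof}

\section{Concluding remarks and an example}\label{sec-rem}
\begin{rema}\rm
A slightly finer count also gives the uniform Fernique theorem of \cite[Theorem 2.2]{baldi}, with the same threshold $\frac12$. Let $X$ be a centered Gaussian r.v.\ and $q$ a measurable seminorm with $p:=\P(q(X)>s)\le\beta<\frac12$ for some $s>0$. Take copies $Z_i$ of $X$ as in Lemma \ref{refl}. If $q(\overline Z)>s$, one of the samples $(Z_i)_i$, $(Z_i^*)_i$ has at least $k/2$ points in $\{q>s\}$. Since $\overline Z$ has the law of $k^{-1/2}X$,
$$
\P\bigl(q(X)>s\sqrt k\,\bigr)\le2\sum_{j\ge k/2}\binom kj p^j(1-p)^{k-j}\le2\bigl(4\beta(1-\beta)\bigr)^{k/2}
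$$
for all $k\ge1$. As $4\beta(1-\beta)<1$, summing as in Corollary \ref{moments} bounds $\E[\e^{\lambda q(X)^2}]$ for some $\lambda>0$, with $\lambda$ and the bound depending only on $s$ and $\beta$. These constants are not the optimal ones, which isoperimetry provides.
\end{rema}

At the end of \cite[\S2]{baldi} it is asked whether a Gaussian sequence $(X_n)_n$ must be tight if $(g_n^{-1/2}X_n)_n$ is exponentially tight at speed $g$ for every $g$. The following example shows that it need not be.

\begin{example}\rm
In $E=\ell_2$ let $X_n=n^{-1/2}(\xi_1,\dots,\xi_n,0,0,\dots)$, where the $\xi_i$ are independent and $N(0,1)$-distributed. Every coordinate of $X_n$ tends to $0$ while $|X_n|\to1$ a.s. So no subsequence converges in law, and $(X_n)_n$ is not tight.

Given $g$ and $R>0$, put $\delta_n=(4R/n+2/g_n)^{1/2}$. Let $B_n$ be the closed ball with center $0$ and radius $\delta_n$ in the span of the first $n$ coordinate vectors. Each $B_n$ is compact and $\delta_n\to0$, so $K_R=\bigcup_nB_n$ is compact. Since $\E[\e^{n|X_n|^2/4}]=2^{n/2}\le\e^{n/2}$, Markov's inequality gives
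$$
\P(g_n^{-1/2}X_n\notin K_R)\le\P(|X_n|^2>g_n\delta_n^2)\le\e^{n/2-ng_n\delta_n^2/4}=\e^{-g_nR}\ .
$$
\end{example}

\end{document}
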